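\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mo}[1]{\llbracket#1\rrbracket}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Lib}{\mathsf{Lib}}
\newcommand{\Gr}{\mathsf{Gr}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\nt}{\mathord{\sim}}
\newcommand{\sa}{\sqsubseteq_\alpha}
\newcommand{\ea}{\equiv_\alpha}

\title{Equivalence of Wadge's and Bezem's Semantics for Definitional Programs
with Negation, and its Limits under Existential Predicate Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A higher-order logic program can be interpreted in a hierarchy of function
domains, following Wadge, or through its ground instantiation, following Bezem.
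Charalambidis, Rondogiannis and Symeonidou proved that the two semantics agree on
ground atoms for definitional programs without negation. We prove that their
infinite-valued extensions agree for all definitional programs with negation,
which confirms a conjecture of Rondogiannis and Symeonidou. We then allow
existential predicate variables, with types from a fixed finite set, and
determine exactly when a library of fresh predicates can restore agreement for
all finite programs. If the variables stand for truth values, or for relations
over a finite Herbrand universe, four clauses per type suffice. For relations
over an infinite Herbrand universe a countable library suffices, but no
hyperarithmetical one does. If a variable may take an argument of predicate type,
no library suffices. At all types, however, one added clause per type ensures
that every atom that is true or false in Bezem's semantics is so in Wadge's. Over
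a finite Herbrand universe a finite library gives full agreement at all types,
provided that the quantifiers of Wadge's semantics are restricted to a copy of
the classical relations and the undefined relation.
\end{abstract}

\section{Introduction}
In extensional higher-order logic programming~\cite{Wa91,Be99,Be01,CHRW13},
predicates can be passed as arguments, and such an argument matters only through
the relation that it denotes. Two constructions make this precise. That of
Wadge~\cite{Wa91} takes a least fixed point in a hierarchy of function domains.
That of Bezem~\cite{Be99,Be01} instantiates all variables with ground terms and
evaluates the resulting propositional program.

Charalambidis, Rondogiannis and Symeonidou~\cite{CRS15} proved that the two
constructions give the same value to every ground atom, under two assumptions.
The program must have no negation, and it must be \emph{definitional}, which
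excludes \emph{existential} predicate variables, namely those that occur only in
the body of a clause. They also gave a one-clause counterexample that uses such a
variable. Both constructions have been extended to negation by means of the
infinite-valued logic of~\cite{RW05}: Wadge's in~\cite{CER14} and Bezem's
in~\cite{RS18}. We keep the names \emph{Wadge's semantics} and \emph{Bezem's
semantics} for these extensions. Rondogiannis and
Symeonidou~\cite[Section~9]{RS18} conjectured that they too coincide on a large
fragment, in analogy with the definitional case.

In this paper we remove the first assumption and determine how far the second can
be relaxed. We show that the two semantics assign identical truth values to the
ground atoms of every definitional program with negation
(Theorem~\ref{th-def}). For other programs, disagreement may be caused merely by
a shortage of ground terms. We therefore ask whether it can be cured by a
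\emph{library} of fresh predicates, which leaves Wadge's meaning of the original
predicates unchanged. Our main result (Theorem~\ref{th-main}) answers this
question for finite programs and for every finite set of types of existential
variables:
\begin{center}
\begin{tabular}{l|l}
Existential predicate variables allowed & Library needed for all programs\\
\hline
none & none\\
truth values; relations over a finite universe & four clauses per type\\
relations over an infinite universe & countable, but not hyperarithmetical\\
some type with an argument of predicate type & no library works
\end{tabular}
\end{center}
Two positive results hold at all types. After adding one clause per type, every
true or false answer of Bezem's semantics is confirmed by Wadge's
(Theorem~\ref{th-sound}). Moreover, when there are no function symbols, a finite
library gives exact agreement if the quantifiers of Wadge's semantics are
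confined to a copy of the classical relations and the undefined one
(Theorem~\ref{th-classical}).

Section~\ref{sec-overview} illustrates the problem, and Section~\ref{sec-prelim}
defines the language and its two semantics. Definitional programs are treated in
Section~\ref{sec-def}, existential variables in Section~\ref{sec-ex}, and
restricted quantifiers in Section~\ref{sec-classical}. Section~\ref{sec-disc}
comments on related work and on the cases that remain open.

\section{Intuitive Overview of the Results}\label{sec-overview}
\subsection{Negation}
The infinite-valued logic has true values $T_0>T_1>\cdots$, false values
$F_0<F_1<\cdots$, and an undefined value $0$ between them. Negation exchanges
true and false and increases the index by one.
\begin{example}
The following definitional program is taken from~\cite{RS17}:
\begin{verbatim}
   s(Q):-Q(s(Q)).    p(R):-R.    q(R):-not w(R).    w(R):-not R.
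\end{verbatim}
In the ground instantiation, \texttt{s(p)} lies on a positive loop and has the
value $F_0$, while \texttt{s(q)} lies on a loop through negation and has the
value $0$. Wadge's semantics computes \texttt{s} on uncountably many arguments at
once, almost none of which is denoted by a term. By Theorem~\ref{th-def} it
reaches the same two answers.\qed
\end{example}
The proof in~\cite{CRS15} depends on all predicates being monotonic, which
\texttt{w} is not. We will instead compare the two models at the first index at
which they might differ, where a form of monotonicity is still available.

\subsection{Existential Predicate Variables}
\begin{example}
The counterexample of~\cite{CRS15} is the clause \texttt{p(a):-Q(a)}. Its head is
true in Wadge's semantics. It is false in Bezem's, because \texttt{p} is the only
term that can replace \texttt{Q}. Adding the unrelated fact \texttt{r(a)} removes
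the disagreement.\qed
\end{example}
\begin{example}\label{ex-bad}
A more serious disagreement occurs in the following program, where \texttt{z} has
no clauses:
\begin{verbatim}
   t.      u:-not z.      p:-Q(t),not Q(u).
\end{verbatim}
The values of \texttt{t} and \texttt{u} are $T_0$ and $T_1$. Wadge's domain
contains a function that is true of $T_0$ and false of $T_1$, so \texttt{p} is
true. We will see that no term of any program behaves like this function in
Bezem's semantics.\qed
\end{example}

\section{Programs with Negation and their Semantics}\label{sec-prelim}
\subsection{Syntax}
We use the language of~\cite{RS18}. Predicate types $\pi$ and argument types
$\rho$ are given by
\[ \pi := o \mid (\rho\to\pi), \qquad \rho := \iota \mid \pi. \]
A predicate type $\rho_1\to\cdots\to\rho_n\to o$ is \emph{first-order} if every
$\rho_i$ is $\iota$. It is then written $\iota^n\to o$, and $n=0$ is allowed. We
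fix finitely many function symbols and individual constants, including a constant
$\s a$. They generate the \emph{Herbrand universe} $U$. \emph{Terms} are formed
from variables and constants by well-typed application, with function symbols
applied only to terms of type $\iota$. An \emph{atom} is a term of type $o$. A
\emph{literal} is an atom $\s A$, a negated atom $\nt\s A$, or an equality
$\s E_1\approx\s E_2$ of terms of type $\iota$. A bar denotes a tuple.

\begin{definition}
A \emph{clause} has the form
$\s p\,\s V_1\cdots\s V_n\leftarrow\s L_1,\ldots,\s L_m$, where the head is an
atom, $\s p$ is a predicate constant, the $\s V_i$ are distinct variables, and
the $\s L_j$ are literals ($m\geq0$). The other variables of the clause are
\emph{existential}. A \emph{program} consists of a set of predicate constants and
a set of clauses over them. It is \emph{definitional} if all its existential
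variables have type $\iota$.
\end{definition}
Programs may be infinite unless we say otherwise. We do not require every symbol
to occur in a clause. This can always be arranged by adding tautological clauses,
which do not change the models.

\subsection{Wadge's Semantics}
We recall the semantics of~\cite{CER14}, with truth values indexed by the
countable ordinals as in~\cite{RW05,RS18}. They form the complete chain $\VV$:
\[ F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0. \]
Values above $0$ are \emph{true} and values below $0$ are \emph{false}. We put
$|T_\alpha|=|F_\alpha|=\alpha$ and $|0|=\omega_1$. Negation is given by
$\nt F_\alpha=T_{\alpha+1}$, $\nt T_\alpha=F_{\alpha+1}$ and $\nt0=0$.

\begin{definition}
For $x,y\in\VV$ and $\alpha<\omega_1$ we write:
\begin{itemize}
\item $x\ea y$ if $x=y$ or $|x|,|y|\geq\alpha$;
\item $x\sa y$ if $x\ea y$, $x=T_\alpha$ implies $y=T_\alpha$, and $y=F_\alpha$
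      implies $x=F_\alpha$;
\item $x=_\alpha y$ if $x\sa y$ and $y\sa x$.
\end{itemize}
\end{definition}
Thus $=_\alpha$ coincides with $\equiv_{\alpha+1}$, and $x\ea y$ holds iff
$x=_\beta y$ for all $\beta<\alpha$.

\begin{lemma}\label{lm-values}
\textup{(1)} If $x\ea y$ and $x\leq y$, then $x\sa y$.
\textup{(2)} If $x\ea y$, then $\nt x=_\alpha\nt y$.
\textup{(3)} Arbitrary suprema and finite minima preserve $\sa$.
\end{lemma}
\begin{proof}
The first two parts follow from the definitions. For the third, consider the sets
$\{v\mid v\geq T_\beta\}$ and $\{v\mid v>F_\beta\}$ with $\beta\leq\alpha$. The
relation $x\sa y$ says that each of them contains $y$ if it contains $x$, and
conversely when $\beta<\alpha$. A supremum lies in such a set iff one of its
arguments does, and a finite minimum iff all its arguments do.
\end{proof}

\begin{definition}
Let $\mo\iota=U$, with all the above relations being equality, and let
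$\mo o=\VV$. The domain $\mo{\rho\to\pi}$ consists of the functions from
$\mo\rho$ to $\mo\pi$ that preserve $\sa$ for every $\alpha$. An
\emph{interpretation} $I$ assigns an element of $\mo\pi$ to each predicate
constant of type $\pi$. The relations $\leq$, $\ea$, $\sa$ and $=_\alpha$ extend
pointwise to functions and interpretations. We write $I\sqsubseteq J$ if $I=J$
or, for some $\alpha$, $I\sa J$ holds and $J\sa I$ fails.
\end{definition}
The relation $\sqsubseteq$ is a partial order. A \emph{state} $s$ maps each
variable to an element of its domain. The value $\mo{\s E}_s(I)$ of a term is
obtained from $I$ and $s$ by function application, with individual constants and
function symbols interpreted freely. An equality has value $T_0$ or $F_0$,
according to whether it holds. A body has the minimum of the values of its
literals. We omit $s$ for ground expressions. The immediate consequence operator
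of a program $\PP$ is
\[ T_\PP(I)(\s p)\,\bar d=\sup\{\mo{\s B}_s(I)\mid
   (\s p\,\bar{\s V}\leftarrow\s B)\in\PP,\ s(\bar{\s V})=\bar d\}, \]
and $I$ is a \emph{model} if $T_\PP(I)\leq I$. By structural induction and
Lemma~\ref{lm-values}, the values of terms and bodies preserve each $\sa$, both
in $I$ and in $s$. Hence $T_\PP(I)$ is an interpretation and $T_\PP$ preserves
each $\sa$. Structural induction also gives the substitution property: if
$\theta$ is a ground substitution and $s(\s V)=\mo{\s V\theta}(I)$ for all
variables $\s V$ of $\s E$, then $\mo{\s E}_s(I)=\mo{\s E\theta}(I)$.

Let $(I]_\alpha=\{J\mid J\ea I\}$ and let $S\subseteq(I]_\alpha$. We define
$\bigsqcup S$ at each point $(\s p,\bar d)$ as follows. If the value $v$ of $I$
at this point has $|v|<\alpha$, we keep it. Otherwise we take $T_\alpha$ if some
member of $S$ has that value, $F_\alpha$ if all members have that value, and $0$
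in the remaining case. At each point this is a $\sa$-least upper bound of the
values of the members of $S$, among the truth values that are $\ea v$.

The result is an interpretation. It preserves $\sqsubseteq_\beta$ for
$\beta<\alpha$ because $I$ does, and it preserves $\sa$ because $I$ and the
members of $S$ do. For $\beta>\alpha$, arguments related by $\sqsubseteq_\beta$
are related by $=_\alpha$, and therefore receive equal values. Consequently
$(I]_\alpha$, taken modulo $=_\alpha$, is a complete lattice under $\sa$.

The next theorem is due to~\cite{RW05,CER14,ER15}. We recall its proof, since we
need its second assertion and we apply it to programs of arbitrary size.
\begin{theorem}\label{th-lfp}
The operator $T_\PP$ has a fixed point $M_\PP$ such that $M_\PP\sqsubseteq I$ for
every model $I$. Moreover, if $N\ea M_\PP$ and $T_\PP(N)\sa N$, then
$M_\PP\sa N$.
\end{theorem}
\begin{proof}
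We construct interpretations $M_\alpha$ with $T_\PP(M_\alpha)=_\alpha M_\alpha$
and $M_\beta=_\beta M_\alpha$ for $\beta<\alpha$. Suppose that the $M_\beta$ are
given for $\beta<\alpha$, where $\alpha\leq\omega_1$. Let $I_\alpha$ take the
value $v$ at every point where some $M_\beta$ has a value $v$ with
$|v|\leq\beta$, and $0$ elsewhere. Then $I_\alpha=_\beta M_\beta$ for all
$\beta<\alpha$. It follows that $I_\alpha$ preserves $\sqsubseteq_\beta$ for
$\beta<\alpha$ and gives equal values to arguments that are related by $=_\beta$
for all $\beta<\alpha$. It is thus an interpretation, and
$T_\PP(I_\alpha)=_\beta I_\alpha$ for $\beta<\alpha$. For countable $\alpha$, the
operator therefore maps $(I_\alpha]_\alpha$ to itself. We let $M_\alpha$
represent its least pre-fixed point in this lattice, which is a fixed point
modulo $=_\alpha$ by the Knaster--Tarski theorem.

Put $M_\PP=I_{\omega_1}$. This is a fixed point, and the second assertion holds
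because $M_\PP=_\alpha M_\alpha$. Let $I\neq M_\PP$ be a model, and take the
least $\alpha$ for which $I=_\alpha M_\PP$ fails. Then
$T_\PP(I)\ea M_\PP\ea I$, so $T_\PP(I)\sa I$ by Lemma~\ref{lm-values}(1). Hence
$M_\PP\sa I$, and so $M_\PP\sqsubseteq I$.
\end{proof}
We call $M_\PP$ the \emph{minimum model}; it is Wadge's semantics of $\PP$. If
$\PP_1$ and $\PP_2$ have disjoint sets of predicate constants, then
\begin{equation}\label{eq-split}
M_{\PP_1\cup\PP_2}=M_{\PP_1}\cup M_{\PP_2}.
\end{equation}
Indeed, the models of the union are the unions of models of the two parts, and
the right-hand side is smaller than any other such union at the first $\alpha$
where they differ.

\subsection{Bezem's Semantics}
A \emph{propositional program} $\Gamma$ has no variables and only constants of
type $o$. We allow truth values to occur as literals in its bodies, which does
not affect the proof of Theorem~\ref{th-lfp}. A \emph{body for} $\s A$ is the
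body of a clause with head $\s A$.

\begin{definition}
The \emph{ground instantiation} $\Gr(\PP)$ is the propositional program, over the
ground atoms of $\PP$, that is obtained by substituting ground terms for the
variables of each clause in all well-typed ways and replacing equalities by their
values. Its minimum model $G_\PP$ is Bezem's semantics of $\PP$~\cite{RS18}. The
two semantics \emph{coincide on} $\PP$ if $G_\PP(\s A)=\mo{\s A}(M_\PP)$ for
every ground atom $\s A$ of $\PP$.
\end{definition}

It will be convenient to rebuild the minimum model $G$ of a propositional program
$\Gamma$ with its negative literals held fixed. Let $R(I)(\s A)$ be the supremum
of the values of the bodies for $\s A$, when atoms are evaluated in $I$ but
negated atoms in $G$. The \emph{stages} of $G$ are given by $G^0(\s A)=F_0$ and
$G^{k+1}=R(G^k)$. The following is the infinite-valued counterpart of the
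stability of the well-founded model.
\begin{lemma}\label{lm-stages}
$G=\sup_{k<\omega}G^k$.
\end{lemma}
\begin{proof}
The operator $R$ is $\leq$-monotonic. Since bodies are finite, it preserves
suprema of increasing sequences. Thus $H=\sup_kG^k$ is its $\leq$-least fixed
point, and $H\leq G$ because $R(G)=G$. Suppose that $H\neq G$, and take the least
$\alpha$ for which $H=_\alpha G$ fails. Then $H\ea G$, and Lemma~\ref{lm-values}
gives both $H\sa G$ and $T_\Gamma(H)=_\alpha R(H)=H$. By Theorem~\ref{th-lfp} we
also have $G\sa H$, a contradiction.
\end{proof}
A supremum that is true is attained. For every $\s A$ and $k$ such that
$G^{k+1}(\s A)$ is true, we fix one body that attains it, and we call these the
\emph{selected} bodies for $\s A$. Each atom has countably many of them.

\section{Equivalence for Definitional Programs}\label{sec-def}
In this section we show that Wadge's semantics of an arbitrary program is the
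minimum model of a ground instantiation, provided that we supply names for all
possible witnesses. A definitional program needs no such names.

\begin{definition}
For every type $\pi$ of an existential predicate variable of $\PP$ and every
$d\in\mo\pi$, introduce a constant $\hat d$ of type $\pi$, called a \emph{name},
which denotes $d$ in every interpretation. An \emph{extended term} is a ground
term that may contain names. For an extended atom $\s A$ put
$m(\s A)=\mo{\s A}(M_\PP)$. The propositional program $\Gr^+(\PP)$ consists of
all instances of clauses of $\PP$ by extended terms, together with the clause
$\s A\leftarrow m(\s A)$ for each extended atom $\s A$ that begins with a name.
\end{definition}

The proof below combines a logical relation with fixed-point induction, in the
tradition of adequacy proofs that goes back to~\cite{Pl77}. The relation is a
one-sided variant, for a single index $\alpha$, of the semantic extensions
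of~\cite{CRS15}.
\begin{lemma}[Grounding Lemma]\label{lm-ground}
For every program $\PP$, $m$ is the minimum model of $\Gr^+(\PP)$.
\end{lemma}
\begin{proof}
Write $M$ for $M_\PP$ and $G$ for the minimum model of $\Gr^+(\PP)$. By the
substitution property, $m$ is a model of $\Gr^+(\PP)$, so $G\sqsubseteq m$.
Suppose that $G\neq m$, and fix $\alpha$ such that $G\sa m$ holds and $m\sa G$
fails. In particular $G\ea m$.

We define a relation $d\lhd\s E$ between elements and extended terms of the same
type. At type $\iota$ it is equality. At type $\rho_1\to\cdots\to\rho_n\to o$,
with $n\geq0$, it holds if
\begin{enumerate}
\item[(i)] $d\sa\mo{\s E}(M)$, and
\item[(ii)] $d\,d_1\cdots d_n\sa G(\s E\,\s E_1\cdots\s E_n)$ whenever
      $d_i\lhd\s E_i$ for all $i$.
\end{enumerate}
The relation is closed under application. Indeed, if $d\lhd\s E$ and
$d'\lhd\s E'$, then $d\,d'\sa\mo{\s E}(M)\,d'\sa\mo{\s E\,\s E'}(M)$, and (ii) is
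inherited. Moreover $d\lhd\hat d$ for every name. For if $\bar e\lhd\bar{\s E}$,
then (i) gives $d\,\bar e\sa m(\hat d\,\bar{\s E})$, and the latter value equals
$G(\hat d\,\bar{\s E})$ because it is the only body for that atom.

Let $S$ be the set of interpretations $I$ such that $I(\s p)\lhd\s p$ for all
predicate constants $\s p$ of $\PP$. Every $I\in S$ satisfies $I\sa M$. If
$I\in S$ and $s(\s V)\lhd\s V\theta$ for all variables of a term $\s E$, then
$\mo{\s E}_s(I)\lhd\s E\theta$ by induction on $\s E$. Here $\s E$ may contain
names. Using Lemma~\ref{lm-values}(2) for negated atoms and
Lemma~\ref{lm-values}(3) for the minimum, we obtain under the same assumptions
\begin{equation}\label{eq-body}
\mo{\s B}_s(I)\sa G(\s B\theta)\qquad\text{for every body }\s B.
\end{equation}

We claim that $S$ is closed under $T_\PP$. Let $I\in S$. Condition (i) holds
since $T_\PP(I)\sa T_\PP(M)=M$. For (ii), let $\bar d\lhd\bar{\s E}$ and put
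$x=T_\PP(I)(\s p)\,\bar d$. Consider a clause $\s p\,\bar{\s V}\leftarrow\s B$
and a state $s$ with $s(\bar{\s V})=\bar d$. Let $\theta$ map $\bar{\s V}$ to
$\bar{\s E}$, each existential individual variable to its value in $s$, and each
existential predicate variable to the name of its value. Then \eqref{eq-body}
applies, and $G(\s B\theta)\leq G(\s p\,\bar{\s E})$. Taking suprema over all
these clauses and states gives a value $v$ with
\[ x\sa v\leq G(\s p\,\bar{\s E}). \]
We also have $x\sa M(\s p)\,\bar d\sa m(\s p\,\bar{\s E})\ea
G(\s p\,\bar{\s E})$. Hence $v\ea G(\s p\,\bar{\s E})$, and
Lemma~\ref{lm-values}(1) yields $x\sa v\sa G(\s p\,\bar{\s E})$. This proves the
claim.

Now form $N=\bigsqcup S$ in $(M]_\alpha$. We have $N\sa M$, since $M$ is an upper
bound of $S$. If $\bar d\lhd\bar{\s E}$, then $G(\s p\,\bar{\s E})$ is
$\ea M(\s p)\,\bar d$ and is a $\sa$-upper bound of the values
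$I(\s p)\,\bar d$ with $I\in S$. Thus
$N(\s p)\,\bar d\sa G(\s p\,\bar{\s E})$, and we conclude that $N\in S$. It
follows that $T_\PP(N)\in S$, so $T_\PP(N)\sa N$, and Theorem~\ref{th-lfp} gives
$M\sa N$. By \eqref{eq-body}, every extended atom $\s A$ now satisfies
\[ m(\s A)=\mo{\s A}(M)\sa\mo{\s A}(N)\sa G(\s A), \]
which contradicts the choice of $\alpha$.
\end{proof}

The conjecture of~\cite{RS18} is an immediate consequence.
\begin{theorem}\label{th-def}
The two semantics coincide on every definitional program, with arbitrary use of
negation.
\end{theorem}
\begin{proof}
There are no names, so $\Gr^+(\PP)=\Gr(\PP)$. Apply Lemma~\ref{lm-ground}.
\end{proof}
For programs without negation the same proof can be read with $\{F_0,T_0\}$ in
place of $\VV$ and with $\alpha=0$. The domains then consist of the monotonic
two-valued functions, and one obtains the theorem of~\cite{CRS15}.

\section{Equivalence in the Presence of Existential Variables}\label{sec-ex}
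By the Grounding Lemma, comparing the two semantics amounts to comparing the
propositional programs $\Gr(\PP)$ and $\Gr^+(\PP)$. We first develop a tool for
such comparisons, and then use it to replace names by ordinary terms.

\subsection{The Information Ordering}
\begin{definition}
For $x,y\in\VV$ write $x\preceq y$ if $0\leq x\leq y$ or $y\leq x\leq0$. Given
$w\in\VV$, a value $u$ is \emph{$w$-visible} if $u\neq0$ and either $|u|<|w|$ or
$u=w$. We write $x\preceq_wy$ if $u\preceq x$ implies $u\preceq y$ for every
$w$-visible $u$.
\end{definition}
The relation $\preceq$ is a partial order, and negation preserves it. Each
$\preceq_w$ is a preorder, and $\preceq_0$ is $\preceq$. The $w$-visible values
are closed upwards under $\preceq$. Therefore $x\preceq_wy$ holds iff $x$ is not
$w$-visible or $x\preceq y$.

Let $Z$ be a relation between the atoms of two propositional programs. A body of
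the first \emph{matches} a body of the second if they have the same length and
each position holds two $Z$-related atoms, the negations of two $Z$-related
atoms, or the same truth value twice.

\begin{lemma}[Simulation Lemma]\label{lm-sim}
Let $\Gamma,\Gamma'$ be propositional programs with minimum models $G,G'$, and
let $w\in\VV$. Suppose that every $(\s A,\s A')\in Z$ either satisfies
$G(\s A)\preceq_wG'(\s A')$ or has both of the following properties:
\begin{enumerate}
\item[\textup{(a)}] for some atom $\s C'$ with $G'(\s C')\preceq_wG'(\s A')$,
  every selected body for $\s A$ in $\Gamma$ matches a body for $\s C'$ in
  $\Gamma'$;
\item[\textup{(b)}] for some atom $\s C$ with $G(\s A)\preceq_wG(\s C)$, every
  body for $\s A'$ in $\Gamma'$ is matched by a body for $\s C$ in $\Gamma$.
\end{enumerate}
Then $G(\s A)\preceq_wG'(\s A')$ for all $(\s A,\s A')\in Z$.
\end{lemma}
\begin{proof}
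We show by induction on $|u|$, for $w$-visible $u$, that $u\preceq G(\s A)$
implies $u\preceq G'(\s A')$ for all $(\s A,\s A')\in Z$. The corresponding
implication for negated atoms is already available. Indeed, if
$u\preceq\nt G(\s A)$, then $|G(\s A)|<|u|$. The induction hypothesis gives
$G(\s A)\preceq G'(\s A')$, and so $u\preceq\nt G'(\s A')$.

Let $u=T_\alpha$. By Lemma~\ref{lm-stages} it suffices to prove, by induction on
$k$, that $G^k(\s A)\geq T_\alpha$ implies $G'(\s A')\geq T_\alpha$. This is
clear if $k=0$ or if $G(\s A)\preceq_wG'(\s A')$. Otherwise take the selected
body that attains $G^k(\s A)$. Its atoms are $\geq T_\alpha$ in $G^{k-1}$, and
its other literals are $\geq T_\alpha$ in $G$. By the inner induction and the
remark on negated atoms, the matching body given by (a) is $\geq T_\alpha$ in
$G'$. Thus $G'(\s C')\geq T_\alpha$, and therefore $G'(\s A')\geq T_\alpha$.

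Let $u=F_\alpha$. By Lemma~\ref{lm-stages} it suffices to prove, by induction on
$k$, that $G'^k(\s A')>F_\alpha$ implies $G(\s A)>F_\alpha$. Again we may assume
that $k>0$ and that (b) holds. Some body for $\s A'$ has its atoms $>F_\alpha$ in
$G'^{k-1}$ and its other literals $>F_\alpha$ in $G'$. By the inner induction and
the contrapositive of the remark on negated atoms, the matching body for $\s C$
is $>F_\alpha$ in $G$. Thus $G(\s C)>F_\alpha$, and therefore
$G(\s A)>F_\alpha$.
\end{proof}

Our first application is an analogue of Bezem's monotonicity
theorem~\cite{Be02}, and an ordered form of the extensionality theorem
of~\cite{RS18}. Its proof follows the pattern of Milner's context
lemma~\cite{Mi77}. For ground terms $\s E,\s E'$ of $\PP$ of the same predicate
type, write $\s E\preceq_w\s E'$ if
$G_\PP(\s E\,\bar{\s D})\preceq_wG_\PP(\s E'\,\bar{\s D})$ for all full tuples
$\bar{\s D}$ of ground arguments.

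\begin{lemma}\label{lm-mono}
Let $\PP$ be a program, let $\s E\preceq_w\s E'$, and let $\s X$ be a variable of
their type. For every atom $\s A$ with no variable other than $\s X$ we have
$G_\PP(\s A[\s E])\preceq_wG_\PP(\s A[\s E'])$, where the brackets denote
substitution for $\s X$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm-sim} with $\Gamma=\Gamma'=\Gr(\PP)$ and with $Z$ the set of
all the pairs $(\s A[\s E],\s A[\s E'])$. Suppose first that $\s A$ begins with a
constant. A body for $\s A[\s E]$ or for $\s A[\s E']$ is determined by a clause
and by ground terms for its existential variables. The same choices give matching
bodies, since $\s X$ cannot occur in an equality. So (a) and (b) hold with
$\s C'=\s A[\s E']$ and $\s C=\s A[\s E]$.

Otherwise $\s A=\s X\,\bar{\s D}$. The previous case, applied to the atom
$\s E\,\bar{\s D}$, matches the bodies for $\s A[\s E]$ with those for
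$\s C'=\s E\,(\bar{\s D}[\s E'])$. Applied to $\s E'\,\bar{\s D}$, it matches the
bodies for $\s C=\s E'\,(\bar{\s D}[\s E])$ with those for $\s A[\s E']$. The
inequalities required in (a) and (b) are instances of $\s E\preceq_w\s E'$.
\end{proof}

\subsection{Libraries of Witnesses}
From now on, $\s{und}_\pi$ denotes a constant of type $\pi$ whose only clause is
\[ \s{und}_\pi\,\bar{\s X}\leftarrow\nt(\s{und}_\pi\,\bar{\s X}). \]
Since $0$ is the only value equal to its own negation, this constant is
everywhere $0$ in both semantics.

\begin{theorem}\label{th-sound}
Let $\PP$ contain $\s{und}_\pi$ for every type $\pi$ of its existential predicate
variables.
\begin{enumerate}
\item $G_\PP(\s A)\preceq\mo{\s A}(M_\PP)$ for every ground atom $\s A$. In
  particular, an atom that is true (false) in Bezem's semantics is true (false)
  in Wadge's.
\item Suppose further that each of these types has the form $\iota^n\to o$, and
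  that for each of them and each $X\subseteq U^n$ there is a ground term
  $\s C_X$ such that $G_\PP(\s C_X\,\bar t)$ is $T_0$ for $\bar t\in X$ and $F_0$
  otherwise. Then the two semantics coincide on $\PP$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that we assign to each name a ground term of $\PP$ of the same type. Let
$\s A^*$ be the result of making these replacements in an extended atom $\s A$.
If $\s A$ does not begin with a name, the replacement maps the bodies for $\s A$
in $\Gr^+(\PP)$ to bodies for $\s A^*$ in $\Gr(\PP)$. This map is onto, because
existential variables may be instantiated by terms without names. Hence such
atoms satisfy (a) and (b) of Lemma~\ref{lm-sim}, both for the relation
$\{(\s A^*,\s A)\}$ and for its converse. By Lemma~\ref{lm-ground} and
Lemma~\ref{lm-sim} with $w=0$, each of the inequalities
\[ G_\PP(\s A^*)\preceq m(\s A)\qquad\text{and}\qquad
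   m(\s A)\preceq G_\PP(\s A^*) \]
holds for all extended atoms as soon as it holds for those that begin with a
name.

For the first part, replace each name of type $\pi$ by $\s{und}_\pi$. If $\s A$
begins with a name, then $G_\PP(\s A^*)=0\preceq m(\s A)$. For the second part,
replace $\hat d$ by $\s C_X$, where $X=\{\bar t\mid d\,\bar t>0\}$. Then
$m(\hat d\,\bar t)=d\,\bar t\preceq G_\PP(\s C_X\,\bar t)$. In both cases
$\s A^*=\s A$ for atoms without names, and the two assertions follow.
\end{proof}

\begin{definition}
A \emph{library} is a definitional program $\Lib$. When we form $\PP\cup\Lib$,
the predicate constants of the two parts are taken to be disjoint. The library
\emph{reconciles} $\PP$ if the two semantics coincide on $\PP\cup\Lib$. It is
\emph{hyperarithmetical} if its sets of constants and clauses are $\Delta^1_1$
under a standard G\"odel numbering. For a set $\Theta$ of predicate types, a
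\emph{$\Theta$-program} is a finite program whose existential predicate variables
have types in $\Theta$.
\end{definition}
By \eqref{eq-split}, a library does not change Wadge's meaning of the predicates
of $\PP$. All finite and all recursively enumerable libraries are
hyperarithmetical. We can now state the main result, whose three cases are
exhaustive and mutually exclusive.

\begin{theorem}\label{th-main}
Let $\Theta$ be a finite set of predicate types.
\begin{enumerate}
\item If every type in $\Theta$ has the form $\iota^n\to o$ with $U^n$ finite,
  then one library with $4|\Theta|$ clauses reconciles all $\Theta$-programs.
\item If every type in $\Theta$ has the form $\iota^n\to o$, and $U^n$ is
  infinite for one of them, then one countable library reconciles all
  $\Theta$-programs. However, some $\Theta$-program is reconciled by no
  hyperarithmetical library.
\item If some type in $\Theta$ is not first-order, then some non-recursive
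  $\Theta$-program is reconciled by no library.
\end{enumerate}
In both negative statements, some atom is true in Wadge's semantics and is not
true in Bezem's.
\end{theorem}
\begin{proof}
\emph{Part 1.} For each $\pi=\iota^n\to o$ in $\Theta$, take the clause for
$\s{und}_\pi$ and the clauses
\begin{align*}
\s{emp}_n\,\bar{\s X}&\leftarrow\s{emp}_n\,\bar{\s X}\\
\s{ins}_n\,\bar{\s Y}\,\s R\,\bar{\s X}&\leftarrow
   \s X_1\approx\s Y_1,\ldots,\s X_n\approx\s Y_n\\
\s{ins}_n\,\bar{\s Y}\,\s R\,\bar{\s X}&\leftarrow\s R\,\bar{\s X}.
\end{align*}
Every $X\subseteq U^n$ is a finite set $\{\bar t_1,\ldots,\bar t_k\}$. By
Lemma~\ref{lm-stages}, the term
$\s{ins}_n\,\bar t_1(\cdots(\s{ins}_n\,\bar t_k\,\s{emp}_n)\cdots)$ serves as
$\s C_X$ in Theorem~\ref{th-sound}(2).

\medskip\noindent
\emph{Part 2, the library.} For each $\pi=\iota^n\to o$ in $\Theta$, let $\Lib^*$
contain $\s{und}_\pi$ and a constant $\s c_X$ for every $X\subseteq U^n$. The
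clauses for $\s c_X$ are
$\s c_X\,\bar{\s Y}\leftarrow\s Y_1\approx t_1,\ldots,\s Y_n\approx t_n$, for
$\bar t\in X$. By Theorem~\ref{th-sound}(2), this uncountable library reconciles
all $\Theta$-programs.

We extract a countable part by a L\"owenheim--Skolem argument. Up to renaming
there are countably many $\Theta$-programs, and an atom has countably many
selected bodies. Starting from the constants $\s{und}_\pi$ and closing off in
$\omega$ steps, we obtain a library $\Lib$, consisting of countably many
constants of $\Lib^*$ with all their clauses, that has the following property.
For every $\Theta$-program $\PP$ and every ground atom $\s A$ of $\PP\cup\Lib$,
the selected bodies for $\s A$ in $\Gamma=\Gr(\PP\cup\Lib^*)$ use only constants
of $\PP\cup\Lib$. They are therefore bodies for $\s A$ in
$\Gamma'=\Gr(\PP\cup\Lib)$. Since also $\Gamma'\subseteq\Gamma$,
Lemma~\ref{lm-sim} applies to the identity relation on the atoms of $\Gamma'$.
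Together with Theorem~\ref{th-sound}(1) and \eqref{eq-split}, it gives
\[ G_{\PP\cup\Lib^*}(\s A)\preceq G_{\PP\cup\Lib}(\s A)\preceq
   \mo{\s A}(M_{\PP\cup\Lib})=\mo{\s A}(M_{\PP\cup\Lib^*})
   =G_{\PP\cup\Lib^*}(\s A). \]
All these values are thus equal, and $\Lib$ reconciles $\PP$.

\medskip\noindent
\emph{Part 2, the counterexample.} There is a function symbol $\s f$, and
$\Theta$ contains a type $\iota^n\to o$ with $n\geq1$. Represent the natural
numbers by $\s a$ and the successor map $t\mapsto\s f\,t\cdots t$. Fix a
recursive directed graph on the natural numbers for which the set $W$ of vertices
that start an infinite path is $\Sigma^1_1$-complete, and hence not $\Pi^1_1$.
The disjoint union of all primitive recursive trees is such a graph, by Kleene's
normal form theorem~\cite[Chapter~16]{Ro67}. Every recursive relation is
definable by a finite first-order program without negation~\cite{Ll87}. Take such
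a definition of the edge relation, with all variables guarded so that they range
over numerals, and with terms in heads replaced by equalities. Let $\PP$ consist
of this definition and the clauses
\begin{align*}
\s{path}\ \s X&\leftarrow\s Q\langle\s X\rangle,\ \nt(\s{stuck}\ \s Q)\\
\s{stuck}\ \s Q&\leftarrow\s Q\langle\s X\rangle,\ \nt(\s{next}\ \s Q\ \s X)\\
\s{next}\ \s Q\ \s X&\leftarrow\s{edge}\ \s X\ \s Y,\ \s Q\langle\s Y\rangle,
\end{align*}
where $\s Q\langle\s X\rangle$ abbreviates $\s Q\,\s X\cdots\s X$.

Let $\Lib$ be any library and let $M=M_{\PP\cup\Lib}$. By
Lemmas~\ref{lm-stages} and~\ref{lm-ground}, $M(\s{edge})$ is $T_0$ on the edges
and $F_0$ elsewhere. Suppose that $M(\s{path})\,t$ is true. Then some $d$ has
$d\langle t\rangle>0$ and $M(\s{stuck})\,d<0$. The latter implies that every $x$
with $d\langle x\rangle>0$ has an edge to some $y$ with $d\langle y\rangle>0$.
Hence $t\in W$. Conversely, given an infinite path from $t$, choose $d$ so that
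$d\langle x\rangle$ is $T_0$ on the path and $F_0$ off it. Then
$M(\s{stuck})\,d\leq F_1$, so $M(\s{path})\,t$ is true. Thus Wadge's semantics
makes $\s{path}\ t$ true exactly when $t\in W$.

Now let $\Lib$ be hyperarithmetical, so that $\Gr(\PP\cup\Lib)$ is
hyperarithmetical too. The true atoms of its minimum model are those of its
well-founded model (\cite{RW05}; see \cite[Theorem~3.14]{RS18}). These form the
least set $X$ with $\Lambda(\Lambda(X))\subseteq X$, where $\Lambda(X)$ is the
set of atoms derivable when $\nt\s A$ is read as $\s A\notin X$~\cite{VG93}. The
operator $\Lambda$ is arithmetical in the ground program. An atom is true iff it
belongs to every such $X$, which is a $\Pi^1_1$ condition. The set of $t$ for
which $\s{path}\ t$ is true in Bezem's semantics is therefore different from $W$.
It is contained in $W$, by the argument of the previous paragraph with a ground
term in place of $d$. So it misses some element of $W$.

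\medskip\noindent
\emph{Part 3.} Let $\pi=\rho_1\to\cdots\to\rho_n\to o$ belong to $\Theta$, where
$\rho_i$ is a predicate type. As in Example~\ref{ex-bad}, let $\PP$ be
\[ \s t\,\bar{\s Y}\leftarrow{},\qquad
   \s u\,\bar{\s Y}\leftarrow\nt\s z,\qquad
   \s p\leftarrow\s Q\,\bar{\s D},\ \nt(\s Q\,\bar{\s D}'). \]
Here $\s Q$ has type $\pi$, $\s z$ has no clauses, $\s D_i=\s t$ and
$\s D'_i=\s u$. For $j\neq i$, the term $\s D_j=\s D'_j$ is $\s a$ or a predicate
constant without clauses. Whatever library is added, $\s t$ is everywhere $T_0$
and $\s u$ is everywhere $T_1$ in both semantics.

Fix a full tuple $\bar e$ of arguments for elements of $\mo{\rho_i}$. Let
$d\,\bar x$ be $T_0$ if $x_i\,\bar e=T_0$, and $F_0$ otherwise. The function $d$
preserves $\sqsubseteq_0$, because $T_0\sqsubseteq_0y$ forces $y=T_0$. For
$\alpha>0$ it gives equal values to $\sa$-related arguments. So $d\in\mo\pi$, and
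this witness makes $\s p$ true in Wadge's semantics.

Let $G=G_{\PP\cup\Lib}$. Since $\s u\preceq_0\s t$, Lemma~\ref{lm-mono} gives
$G(\s E\,\bar{\s D}')\preceq G(\s E\,\bar{\s D})$ for every ground term $\s E$ of
type $\pi$. Hence if $\s E\,\bar{\s D}'$ is false, so is $\s E\,\bar{\s D}$. No
body for $\s p$ is true, and $G(\s p)\leq0$.
\end{proof}

\section{Equivalence under Restricted Quantification}\label{sec-classical}
The last counterexample uses a witness that treats two true values in opposite
ways. In this section we show that, when $U$ is finite, equivalence can be
recovered at every type by giving the quantifiers a smaller range, which does not
depend on the program.

Assume that $U$ is finite. Let $\Theta$ be a finite set of predicate types,
enlarged if necessary so that it contains all predicate types of arguments of its
members. The \emph{classical} objects are defined by $C_\iota=U$ and by letting
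$C_\pi$, for $\pi=\rho_1\to\cdots\to\rho_n\to o$, be the set of all functions
from $C_{\rho_1}\times\cdots\times C_{\rho_n}$ to $\{F_0,T_0\}$. We introduce a
constant $\s c_\varphi$ for each $\varphi\in C_\pi$ with $\pi\in\Theta$, and we
put $\s c_t=t$ for $t\in U$. For a tuple $\bar\psi$, we write $\s c_{\bar\psi}$
for the tuple of these terms. We define $\s c_\varphi$ by listing \emph{all} the
implicants of $\varphi$, an idea familiar from hazard-free circuits~\cite{Hu57}.

\begin{definition}
A \emph{pattern} for $\pi=\rho_1\to\cdots\to\rho_n\to o$ is a tuple $\bar\eta$ in
which $\eta_i\in U$ if $\rho_i=\iota$, and otherwise $\eta_i$ is the restriction
of a member of $C_{\rho_i}$ to a subset of its domain. A tuple $\bar\psi$ of
classical objects \emph{extends} $\bar\eta$ if $\eta_i=\psi_i$, respectively
$\eta_i\subseteq\psi_i$, for all $i$. The body $\s B_{\bar\eta}$ consists of the
following literals:
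\begin{itemize}
\item $\s X_i\approx\eta_i$, whenever $\rho_i=\iota$;
\item $\s X_i\,\s c_{\bar\chi}$, whenever $\eta_i(\bar\chi)=T_0$;
\item $\nt(\s X_i\,\s c_{\bar\chi})$, whenever $\eta_i(\bar\chi)=F_0$.
\end{itemize}
For each $\pi\in\Theta$, the finite library $\Lib_\Theta$ contains $\s{und}_\pi$
and the constants $\s c_\varphi$ with $\varphi\in C_\pi$. It has the clause
$\s c_\varphi\,\bar{\s X}\leftarrow\s B_{\bar\eta}$ whenever
$\varphi(\bar\psi)=T_0$ for all extensions $\bar\psi$ of $\bar\eta$.
\end{definition}

The clauses for the $\s c_\varphi$ are not recursive, so the operator of
$\Lib_\Theta$ has exactly one fixed point. Let $\tilde\varphi$ be the value of
$\s c_\varphi$ in it. By induction on types, the body $\s B_{\bar\eta}$ is true
at $\tilde\psi_1,\ldots,\tilde\psi_n$ if $\bar\psi$ extends $\bar\eta$ and false
otherwise, and hence $\tilde\varphi\,\tilde\psi_1\cdots\tilde\psi_n$ is true or
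false according as $\varphi(\bar\psi)$ is. The elements $\tilde\varphi$ thus form
a copy of the full classical type hierarchy.

Let $K_\pi$ consist of the elements $\tilde\varphi$ with $\varphi\in C_\pi$ and
the element that is everywhere $0$. Let $T^K_\PP$ be defined like $T_\PP$, except
that existential variables of type $\pi\in\Theta$ range over $K_\pi$.
Theorem~\ref{th-lfp} holds for this operator with the same proof, and we denote
its $\sqsubseteq$-least fixed point by $M^K_\PP$.

The next lemma implies that every ground term with a type in $\Theta$ is
dominated by one of the new constants.
\begin{lemma}\label{lm-dom}
Let $\PP$ be a program that contains $\Lib_\Theta$ and has no other clauses for
its constants, and let $G=G_\PP$. Let $\s E$ be a ground term of type
$\pi\in\Theta$, and let $\varphi\in C_\pi$ and $w\in\VV$. If
$G(\s E\,\s c_{\bar\psi})\preceq_w\varphi(\bar\psi)$ for all $\bar\psi$, then
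$\s E\preceq_w\s c_\varphi$.
\end{lemma}
\begin{proof}
We use induction on $\pi$, for all $w$ simultaneously. Let $\bar{\s D}$ be ground
arguments such that $u=G(\s E\,\bar{\s D})$ is $w$-visible. We must show that
$u\preceq G(\s c_\varphi\,\bar{\s D})$. Define a pattern $\bar\eta$ as follows.
If $\rho_i=\iota$, put $\eta_i=\s D_i$. Otherwise let $\eta_i(\bar\chi)$ be
defined exactly when $G(\s D_i\,\s c_{\bar\chi})$ is $u$-visible, and let it be
$T_0$ or $F_0$ according as that value is true or false.

Let $\bar\psi$ extend $\bar\eta$. At each position of predicate type we have
$G(\s D_i\,\s c_{\bar\chi})\preceq_u\psi_i(\bar\chi)$ for all $\bar\chi$, so
$\s D_i\preceq_u\s c_{\psi_i}$ by the induction hypothesis. Applying
Lemma~\ref{lm-mono} to one position at a time gives
$u\preceq_uG(\s E\,\s c_{\bar\psi})$, that is,
$u\preceq G(\s E\,\s c_{\bar\psi})$. Since $u$ is $w$-visible, the hypothesis of
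the lemma yields
\begin{equation}\label{eq-ext}
u\preceq\varphi(\bar\psi)\qquad\text{for every extension $\bar\psi$ of }\bar\eta.
\end{equation}

Suppose that $u=T_\alpha$. By \eqref{eq-ext}, $\s B_{\bar\eta}$ is the body of a
clause for $\s c_\varphi$. A true $u$-visible value is $\geq T_\alpha$. A false
one is some $F_\beta$ with $\beta<\alpha$, so its negation is $\geq T_\alpha$.
All literals of the instance of $\s B_{\bar\eta}$ at $\bar{\s D}$ are therefore
$\geq T_\alpha$, and so is $G(\s c_\varphi\,\bar{\s D})$.

Suppose that $u=F_\alpha$, and let $\s B_{\bar\eta'}$ be the body of any clause
for $\s c_\varphi$. By \eqref{eq-ext}, the patterns $\bar\eta$ and $\bar\eta'$
have no common extension. Either they differ at a position of type $\iota$, or
some $\eta_i(\bar\chi)$ and $\eta'_i(\bar\chi)$ are both defined and are
different. The instance of $\s B_{\bar\eta'}$ at $\bar{\s D}$ accordingly
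contains a false equality, an atom with a false $u$-visible value, or the
negation of an atom with a value $T_\beta$ where $\beta<\alpha$. Each of these is
$\leq F_\alpha$. Hence $G(\s c_\varphi\,\bar{\s D})\leq F_\alpha$.
\end{proof}

\begin{theorem}\label{th-classical}
Let $U$ be finite, let $\Theta$ be as above, and let $\PP$ be a $\Theta$-program.
Put $\PP_1=\PP\cup\Lib_\Theta$. Then $G_{\PP_1}(\s A)=\mo{\s A}(M^K_{\PP_1})$ for
every ground atom $\s A$ of $\PP_1$.
\end{theorem}
\begin{proof}
Obtain $\PP_2$ from $\PP_1$ by replacing the existential predicate variables by
constants of $\Lib_\Theta$ in all well-typed ways. Every fixed point of
$T_{\PP_2}$ or of $T^K_{\PP_1}$ extends the unique fixed point of $\Lib_\Theta$,
and on such interpretations the two operators agree. They thus have the same
fixed points, and $M_{\PP_2}=M^K_{\PP_1}$. The program $\PP_2$ is definitional,
so by Theorem~\ref{th-def} it remains to show that $G_{\PP_1}=G_{\PP_2}$.

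Since $\Gr(\PP_2)\subseteq\Gr(\PP_1)$, we have $G_{\PP_2}\sqsubseteq G_{\PP_1}$.
For the converse it suffices to show that $G=G_{\PP_2}$ is a model of
$\Gr(\PP_1)$. Given a ground term $\s E$ of type $\pi\in\Theta$, define
$\varphi\in C_\pi$ by $\varphi(\bar\psi)=T_0$ iff
$G(\s E\,\s c_{\bar\psi})>0$. Lemma~\ref{lm-dom} shows that, in the program
$\PP_2$,
\[ \s{und}_\pi\preceq_0\s E\preceq_0\s c_\varphi. \]
Consider a clause of $\Gr(\PP_1)$ with head $\s A$, whose body has value $v$ in
$G$. If $v>0$, replace each term that was substituted for an existential
predicate variable by its constant $\s c_\varphi$. By Lemma~\ref{lm-mono}, the
value of every literal increases with respect to $\preceq$. As these values are
true, they also increase with respect to $\leq$. If $v\leq0$, use $\s{und}_\pi$
instead. The value $x$ of each literal then changes to some $x'\preceq x$, and
$x'\geq\min(x,0)\geq v$. In both cases we have found a body for $\s A$ in
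$\Gr(\PP_2)$ with value at least $v$. Hence $G(\s A)\geq v$, as required.
\end{proof}

\section{Discussion}\label{sec-disc}
Negation alone does not separate the two semantics. Results about ground atoms
can therefore be moved between them for definitional programs. For instance, it
is shown in~\cite{RS18} that Bezem's semantics never assigns $0$ to a ground atom
of a finite locally stratified program. By Theorem~\ref{th-def}, the same holds
for the semantics of~\cite{CER14} when the program is definitional.

Existential predicate variables alone do not separate them in an essential way
either. Suppose that $\PP$ has no negation and contains a fact
$\s{top}_\pi\,\bar{\s X}\leftarrow{}$ for each type $\pi$ of such a variable.
Replacing each name by $\s{top}_\pi$ turns $G_\PP$ into a model of
$\Gr^+(\PP)$, while $m$ restricts to a model of $\Gr(\PP)$. By
Lemma~\ref{lm-stages}, both minimum models are $\leq$-least, so the semantics
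coincide. The use of the greatest relation as a witness is familiar for
higher-order Horn clauses, whose satisfiability is known to be insensitive to the
choice of semantic domains~\cite{OW19}. The failures in Theorem~\ref{th-main}
thus arise from the combination of the two features.

Related devices have been used under other semantics. Existential predicate
variables are eliminated from Higher-Order Datalog in~\cite{CKNR25} by
enumerating relations with partial applications, and the finite library of
Theorem~\ref{th-main} uses the same idea. That work is based on the semantics
of~\cite{BCC24}, in which variables range over classical relations. Definability
of total relations in an equilibrium semantics is proved in~\cite{CCKR26}.

Several questions remain. Our results concern the infinite-valued semantics, and
make no claim about the three-valued and stable semantics of~\cite{CRS18,BCC24}.
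We have not treated Bezem's clauses whose heads begin with a variable. Finally,
the proof of Theorem~\ref{th-classical} needs $U$ to be finite, since otherwise
the bodies $\s B_{\bar\eta}$ can be infinite. We do not know whether an analogous
theorem holds at higher types in the presence of function symbols.

\end{document}
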